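\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\dW}{\mathsf{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hI}{\widehat I}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}[section]

\begin{document}

\title{The Sampling Distribution of Nearest-Neighbor Conditional Mutual Information Estimates for Mixed Discrete and Continuous Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
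\maketitle

\begin{abstract}
Researchers who measure dependence with conditional mutual information need to know how their estimate varies from sample to sample, and their data often mix discrete and continuous variables. Mesner and Shalizi gave a $k$-nearest-neighbor estimator for such data, studied its consistency, and left its sampling distribution as an open problem. We prove that for every distribution on $\R^d$, every sample size $n$ and every $k$, the estimate is within Wasserstein distance $C_d(k+\log n)(\log n)^6/n$ of the normal law with the same mean and variance. This is optimal in $k$ and $n$ up to logarithmic factors. We also correct the consistency theorem and extend it to fixed $k$, bound the variance from below without smoothness assumptions, and construct confidence intervals for the true conditional mutual information of smooth mixed distributions.
\end{abstract}

\section{Introduction}

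\IEEEPARstart{A}{n} estimate of dependence is of limited use in science until it comes with a statement of uncertainty. Conditional mutual information (CMI) is an appealing quantity to estimate, since it vanishes exactly under conditional independence and makes sense for variables of any type. The nearest-neighbor estimator of Mesner and Shalizi \cite{MS} accepts discrete variables, continuous variables, and variables that are partly both.

The main result of \cite{MS} is consistency: the bias and the variance tend to zero. The authors ask for an analytic approximation to the sampling distribution, for use in tests and confidence intervals. General limit theorems for nearest-neighbor statistics do not supply one. The estimator counts observations in slabs, which can hold a positive fraction of the sample, and with mixed data arbitrarily many neighbors can be tied.

After reviewing earlier work, we strengthen consistency to a normal approximation. It holds at every sample size, assumes nothing about the distribution, and has an error of optimal order up to logarithms. We then study the center and the spread of the approximating law, which leads to a central limit theorem and to confidence intervals.

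\section{Background}

\subsection{Information for General Distributions}

Let $W=(X,Y,Z)$ have law $P$ on $\R^d$, with categorical variables coded by indicators. The CMI is
\[
I=I(X;Y|Z)=\E\log f(W),\qquad f=\frac{dP_{XY|Z}}{d(P_{X|Z}\times P_{Y|Z})},
\]
and is infinite if the derivative does not exist. Mutual information (MI) is the case of constant $Z$. If $I(X;Y,Z)<\infty$, then $I(X;Z)<\infty$, and the chain rule gives, $P$-almost everywhere,
\begin{equation}\label{chain}
\log f=\log\frac{dP}{d(P_X\times P_{YZ})}-\log\frac{dP_{XZ}}{d(P_X\times P_Z)}.
\end{equation}

The letter $A$ always ranges over the four subspaces $XYZ$, $XZ$, $YZ$, $Z$, which carry the signs $s_A=+1,-1,-1,+1$. Write $\|\cdot\|_A$ for the maximum norm of the coordinates in $A$, and
\[
B_A(v,r)=\{w\in\R^d:\|w-v\|_A\le r\},\qquad p_A(v,r)=P(B_A(v,r)).
\]
For $A=XYZ$ we write simply $\|\cdot\|$, $B$ and $p$.

\subsection{Nearest-Neighbor Estimators for Continuous Variables}

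Kraskov, St\"ogbauer and Grassberger \cite{KSG} turned the entropy estimator of Kozachenko and Leonenko \cite{KL} into an estimator of MI by using one radius in all subspaces. Frenzel and Pompe \cite{FP} did the same for CMI. For smooth densities, the bias and variance of the MI estimator are bounded in \cite{GOV,ZL}. Gorle and Weissman \cite{GW} recently found its limiting bias on nearly deterministic Gaussian channels.

\subsection{Estimators for Mixed Variables}

\subsubsection{Gao, Kannan, Oh, and Viswanath estimator}
In \cite{GKOV} the number of neighbors is allowed to grow at repeated observations, so that MI can be estimated for mixtures. Rahimzamani, Asnani, Viswanath and Kannan \cite{RAVK} carried this idea over to CMI. Both papers study convergence of the mean and the variance.

\subsubsection{Mesner and Shalizi estimator}
A \emph{configuration} $\eta$ is a finite counting measure on $\R^d$, with repeated points allowed. For a center $v$ let
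\[
\rho=\min\{r\ge0:\eta(B(v,r))\ge k\},\qquad N_A=\eta(B_A(v,\rho)).
\]
With $\psi$ the digamma function, the local score is
\begin{equation}\label{score}
\xi(v,\eta)=\sum_A s_A\,h(N_A),\qquad
h=\begin{cases}\psi&\text{if }N_{XYZ}=k,\\ \log&\text{if }N_{XYZ}>k.\end{cases}
\end{equation}
Recall that $0\le\log x-\psi(x)\le1/x$. For an i.i.d.\ sample $W_1,\dots,W_n$ from $P$ and $1\le k<n$, put
\[
\hI_n=\frac1n\sum_{i=1}^n\xi\Big(W_i,\sum_{j\ne i}\delta_{W_j}\Big),\qquad \sigma_n^2=\var\hI_n .
\]
The estimator of \cite{MS} is $\hI_n$ or its positive part. Theorem 3.1 there states that its mean tends to $I$ if $k\to\infty$, $k/n\to0$, $f$ is bounded, and the atoms of $P$ are nowhere dense. We show in \S\ref{examples} that a further hypothesis is needed. The proof of Theorem 3.2 there bounds the variance by $O(k^2(\log n)^2/n)$. The theory of a later variant \cite{PGR} is derived from these two statements. We know of no earlier limit law for $\hI_n$ with mixed data.

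\subsection{Normal Approximation of Nearest-Neighbor Statistics}

The Wasserstein distance $\dW$ between two laws on $\R$ is the largest difference between their integrals of a 1-Lipschitz function. It is also the least expected absolute difference under a coupling.

The closest earlier result is due to Chatterjee \cite[Theorem 3.4]{Ch}, who extended work of Bickel and Breiman \cite{BB}. It needs no density, but distances must be free of ties, and each summand may depend only on a point and its $k$ nearest neighbors. For an average of bounded summands with variance of order $1/n$, it gives a standardized error of order $k^4/\sqrt n$. Under regularity assumptions on the distribution there are normal approximations for stabilizing functionals \cite{LSY,SBP}, for entropy estimators \cite{BSY}, and for ensemble estimators of MI \cite{MSH}. Limit theorems for the Azadkia--Chatterjee measure of conditional dependence are given in \cite{GHL}.

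\section{Properties of the Estimator}

\subsection{Sampling Distribution}

Our main result places no condition on $P$. Atoms, singular components and infinite information are all allowed.

\begin{thm}\label{main}
There is a constant $C_d$, depending only on $d$, such that for every probability measure $P$ on $\R^d$ and all $1\le k<n$,
\begin{equation}\label{mainbound}
\dW\big(\hI_n,\ \cN(\E\hI_n,\sigma_n^2)\big)\le C_d\,\frac{(k+\log n)(\log n)^6}{n}.
\end{equation}
Moreover, $\sigma_n\le C_d(k+\log n)(\log n)^2/\sqrt n$.
\end{thm}
Appendix \ref{mainproof} contains the proof. Since $x\mapsto\max(x,0)$ is 1-Lipschitz, the positive part of $\hI_n$ is equally close to the positive part of the normal variable. No lower bound on $\sigma_n$ enters \eqref{mainbound}, so it can be used under conditional independence as well.

The proof applies Lindeberg's method to the Doob martingale of $\hI_n$, in the manner of \cite{Bo}. The difficulty is to show that the conditional variances concentrate relative to their own unknown size. We approximate each increment by inspecting a small random part of the sample, with a multilevel scheme in the spirit of \cite{Gi}. We then use the fact that such an inspection says little about any fixed function of the sample. That principle is due to Galicza and Pete \cite{GP} for non-adaptive inspection, and is related to the inequality of Schramm and Steif \cite{SS}. Lemma \ref{tworound} is the two-round version we need.

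The order $k/n$ in \eqref{mainbound} cannot be improved, and at least one logarithm is necessary.

\begin{thm}\label{sharp}
There is an absolute constant $c>0$ such that, whenever $1\le k\le cn$, some distribution with binary $X,Y$ and constant $Z$ satisfies
\[
\inf_{a\in\R,\ \sigma\ge0}\dW\big(\hI_n,\cN(a,\sigma^2)\big)\ge c\,\frac{k\log(n/k)}{n}.
\]
\end{thm}
Appendix \ref{sharpproof} contains the proof. Thus $\sqrt n(\hI_n-\E\hI_n)$ approaches the family of normal laws, uniformly in $P$, when $k=o(\sqrt n/(\log n)^6)$. It does not do so when $\sqrt n/\log n\le k\le cn$.

\subsection{Consistency}

The next theorem locates the center of the normal law and bounds its spread from below. It allows fixed $k$, unbounded $f$ and dense atoms, and it assumes no smoothness.

\begin{thm}\label{consistent}
Assume that
\begin{enumerate}
\item $P\ll P_X\times P_Y\times P_Z$, and
\item $I(X;Y,Z)<\infty$ or $I(Y;X,Z)<\infty$.
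\end{enumerate}
Then $\E|\hI_n-I|\to0$ for every sequence $k=k_n\ge1$ with $k_n/n\to0$. If $k$ is fixed, then also
\begin{equation}\label{varlower}
\liminf_{n\to\infty}n\sigma_n^2\ge\var\log f(W)\in[0,\infty].
\end{equation}
\end{thm}
Appendix \ref{consistentproof} contains the proof. Assumption 1 is a nonsingularity condition, and it is not used when $k_n\to\infty$. If any one of $X,Y,Z$ is discrete with finite entropy, assumption 2 only says that $I<\infty$.

Dividing \eqref{mainbound} by $\sigma_n$ and using \eqref{varlower} gives a central limit theorem.

\begin{cor}\label{clt}
Under the assumptions of Theorem \ref{consistent}, if $k$ is fixed and $f(W)$ is not almost surely constant, then
\[
\dW\Big(\frac{\hI_n-\E\hI_n}{\sigma_n},\ \cN(0,1)\Big)=O\Big(\frac{(\log n)^7}{\sqrt n}\Big).
\]
\end{cor}

\subsection{Confidence Intervals}

To center at $I$ itself we need to know the bias to within $o(n^{-1/2})$, and for this we assume smoothness.

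\begin{defn}
Suppose each coordinate of $W$ takes values in a finite union of disjoint compact intervals, any of which may be a single point. A \emph{cell} is a product of such intervals, one per coordinate. For an integer $d_0\ge1$, the law $P$ is \emph{regular of order $d_0$} if every cell of positive probability has dimension at most $d_0$, and $P$ has on that cell a strictly positive density with $\lfloor d_0/2\rfloor+1$ continuous derivatives.
\end{defn}

Cells of different dimensions may occur together, so a single variable may be partly discrete and partly continuous. An atom at a censoring threshold can be moved off the adjacent interval by recoding, which does not change $I$.

\begin{thm}\label{expansion}
Let $P$ be regular of order $d_0$ and fix $k>d_0/2$. Let $\mathcal R$ be the set of fractions in $(0,1/2]$ with denominator at most $d_0$. There are constants $b_\gamma=b_\gamma(P,k)$ such that
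\[
\E\hI_n=I+\sum_{\gamma\in\mathcal R}b_\gamma n^{-\gamma}+O\big(n^{-1/2-1/(3d_0)}\big).
\]
\end{thm}
Appendix \ref{expansionproof} contains the proof. For $d_0=1$ the sum is empty, so the standardized estimator in Corollary \ref{clt} remains asymptotically normal when centered at $I$.

In general we cancel the sum by extrapolation, as ensemble estimators do \cite{MSH}, and use a Student interval over batches \cite{IM}. Let $J=|\mathcal R|$ and define weights by
\[
\sum_{l=0}^Jc_lx^l=\prod_{\gamma\in\mathcal R}\frac{x-2^{-\gamma}}{1-2^{-\gamma}}.
\]
Fix an integer $b\ge2$ and let $m=\lfloor n/(2^{J+1}b)\rfloor$. Take $b$ disjoint batches from the sample, each made of disjoint blocks of sizes $m,2m,\dots,2^Jm$. Compute the estimator on every block, and in each batch form $\widetilde I=\sum_lc_l\hI_{2^lm}$. Let $\bar I$ and $S$ be the sample mean and sample standard deviation of the $b$ values of $\widetilde I$.

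\begin{cor}\label{interval}
Under the assumptions of Theorem \ref{expansion}, let $t_\alpha$ be the $1-\alpha/2$ quantile of Student's law with $b-1$ degrees of freedom. The interval
\[
\bar I\pm\Big(\frac{t_\alpha S}{\sqrt b}+\frac1{\sqrt n\log n}\Big)
\]
covers $I$ with probability at least $1-\alpha-o(1)$, and its expected length is $O((\log n)^3/\sqrt n)$. If $f(W)$ is not almost surely constant, the coverage tends to exactly $1-\alpha$.
\end{cor}
Appendix \ref{intervalproof} contains the proof. The case $I=0$ is included. Rejecting when the interval lies above zero therefore gives a test of conditional independence with asymptotic level at most $\alpha$ at each regular law, and with power tending to one at each regular alternative.

\section{Examples}\label{examples}

We report no new simulations. The four designs simulated in \cite{MS} use the fixed value $k=7$, and the fourth has a correlated Gaussian component, for which $f$ is unbounded. All four satisfy the assumptions of Theorem \ref{consistent}. In the first three, two of the variables are discrete with finite entropy. In the fourth, $(X,Y)$ is a mixture of a nondegenerate Gaussian and four atoms, independent of $Z$. The estimator with $k=7$ is therefore consistent in all four designs. In the last three $f$ is not constant, so Corollary \ref{clt} applies.

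Our last example shows that assumption 2 cannot be replaced by boundedness of $f$. For $k_n\to\infty$ it meets all three hypotheses of \cite[Theorem 3.1]{MS}, so that theorem does not hold as stated.

\begin{prop}\label{counter}
Let $k_n/n\to0$ and let $Z$ be uniform on $(0,1]$. There is an integer-valued function $\varphi$ such that, for $X=Y=\varphi(Z)$, the law $P$ has no atoms, satisfies assumption 1, and has $f\equiv1$, but $\limsup_n\E\hI_n=\infty$.
\end{prop}
Appendix \ref{counterproof} contains the proof.

\section{Conclusion}

Whatever the distribution of the data, the Mesner--Shalizi estimate is normal up to an error of order $k/n$ times a power of $\log n$, and this order is sharp. With nonsingularity and finite information, the estimate is consistent for fixed $k$, and it obeys a central limit theorem about its mean whenever $f$ is not constant. With smoothness, it yields confidence intervals for CMI.

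Several questions remain. We have not found the best power of the logarithm in Theorem \ref{main}, nor identified the limit of $n\sigma_n^2$. Under conditional independence \eqref{varlower} is uninformative, so the intervals may be conservative there. The extrapolation weights also grow quickly with $d_0$, and intervals that use the data more economically would be valuable.

\appendices

\section{Proof of Theorem \ref{main}}\label{mainproof}

Let $L=\log n$. Constants $C$ depend only on $d$. Put $K=C_2(k+L)$, with $C_2$ chosen in Step 1. Since $|\xi|\le CL$, both claims are trivial if $n$ is bounded or $K>n/8$. We assume that $n$ is large and $K\le n/8$.

\textbf{Step 1: Counts in boxes.}
A box is a product of $d$ intervals of any type. Call a configuration $\eta$ \emph{typical} if
\begin{equation}\label{typical}
\big|\sqrt{\eta(Q)}-\sqrt{nP(Q)}\big|\le C_1\sqrt L\quad\text{for all boxes }Q.
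\end{equation}
Let $\cE$ be the event that the sample, with any set of at most two points deleted, is typical. By Lemma \ref{vc} we can choose $C_1\ge1$ so that $\P(\cE^c)\le n^{-100}$. Take $C_2=16C_1^2+4$. For typical $\eta$ and a box with $x=nP(Q)\ge K$,
\begin{equation}\label{relative}
k<x/2\le\eta(Q)\le2x,\qquad|\eta(Q)/x-1|\le C\sqrt{L/x}.
\end{equation}
Call a measure $\nu$ \emph{sparse} if $\nu(Q)\le2nP(Q)+K$ for all boxes. Any part of a typical configuration is sparse, and so is $nP$. Define
\begin{gather*}
\kappa_A(v,w)=np_A(v,\|w-v\|_A),\qquad \kappa=\min_A\kappa_A,\\
U_\mu(v)=\{w:\kappa(v,w)<\mu\},\qquad a(v,w)=\frac K{K+\kappa(v,w)}\ge\frac1{n+1}.
\end{gather*}
For sparse $\nu$ and $\mu\ge K$ we claim that
\begin{equation}\label{pack}
\sup_v\,nP(U_\mu(v))\le4\mu,\qquad\sup_w\,\nu\{v:w\in U_\mu(v)\}\le C\mu.
\end{equation}
The first bound holds because $\{w:\kappa_A(v,w)<\mu\}$ is an increasing union of sets $B_A(v,r)$ of probability less than $\mu/n$.

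The second is Stone's cone argument \cite{St}. Fix $A$ and a closed orthant with apex $w$, and let $E$ be the set of $v$ in the orthant with $\kappa_A(v,w)<\mu$. If $u,v\in E$ and $\|u-w\|_A\le\|v-w\|_A$, then $u\in B_A(v,\|v-w\|_A)$, a box of $\nu$-measure at most $3\mu$. Letting $\|v-w\|_A$ increase to its supremum over $E$ gives $\nu(E)\le3\mu$. Now sum over $A$ and over the $2^d$ orthants.

Let $\cM=\{K,2K,4K,\dots\}$, ending at the first value above $n$. It has at most $CL$ elements, and $a\le\sum_{\mu\in\cM}(2K/\mu)\one\{\kappa<\mu\}$. Hence \eqref{pack} gives
\begin{equation}\label{rows}
n\int a(v,w)\,dP(w)\le CKL,\qquad\int a(v,w)\,d\nu(v)\le CKL.
\end{equation}

\textbf{Step 2: Localized scores.}
Let $\Delta(v,w,\eta)=\xi(v,\eta+\delta_w)-\xi(v,\eta)$. The rule \eqref{score}, including the choice of $\rho$ and $h$, uses only the four count functions $r\mapsto\eta(B_A(v,r))$. For $\mu\in\cM$, modify these functions by replacing $\eta(B_A(v,r))$ with $np_A(v,r)$ whenever $np_A(v,r)\ge\mu$. Let $\xi_\mu(v,\eta)$ be the score computed from the modified counts. Let $\xi_\mu(v,\eta)+\Delta_\mu(v,w,\eta)$ be the score computed after adding $\one\{\|w-v\|_A\le r\}$ to the modified counts.

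The modified counts are right-continuous, and at the selected radius they all lie in $[k,n+1]$ for the configurations used below. So $|\xi_\mu|,|\Delta_\mu|\le CL$. Both depend on $\eta$ only through its points in $U_\mu(v)$. We claim that for typical $\eta$, with $a=a(v,w)$,
\begin{gather}
|\xi_\mu-\xi|\le C\sqrt{L/\mu},\qquad|\Delta_\mu-\Delta|\le Ca\sqrt{L/\mu},\label{local}\\
|\Delta|\le CLa,\qquad\text{and}\qquad|\Delta|\le Ca/k\ \text{ if }\kappa_{XYZ}(v,w)\ge K.\label{size}
\end{gather}
By \eqref{relative}, a replaced count and its replacement both exceed $k$. The modification therefore changes neither $\rho$ nor $h$, with or without $w$, and it changes each term $h(N_A)$ by at most $C\sqrt{L/\mu}$. This proves the first bound. It also proves the others when $\kappa_{XYZ}<K$, because then $a\ge1/2$.

Suppose $\kappa_{XYZ}\ge K$. Then $\eta(B(v,\|w-v\|))>k$. So $\|w-v\|\ge\rho$, and in case of equality $N_{XYZ}>k$. Adding $w$ thus changes neither $\rho$ nor $h$, and
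\[
\Delta=\sum_As_A\one\{\|w-v\|_A\le\rho\}\,\big(h(N_A+1)-h(N_A)\big).
\]
For a nonzero term put $x=np_A(v,\rho)\ge\kappa(v,w)$. If $x<K$, the term is at most $1/k\le2a/k$ in size. If $x\ge K$, it is at most $2/x\le4a/K$. The modification affects the term only if $x\ge\mu$. It then changes the term by at most $Cx^{-1}\sqrt{L/\mu}$, since $h(y+1)-h(y)$ has derivative $O(y^{-2})$. This proves \eqref{local} and \eqref{size}.

\textbf{Step 3: Martingale increments.}
Write $n(\hI_n-\E\hI_n)=\sum_jD_j$, where $D_j$ is the martingale increment on revealing $W_j$. Fix $j$ until Step 6. Let $\cF=\sigma(W_1,\dots,W_{j-1})$ be the past, and set
\[
m=n-j+1,\qquad R_j=\E[D_j^2|\cF],\qquad r_j=\E R_j,\qquad\eta=\sum_{i\ne j}\delta_{W_i}.
\]
Index the centers by the disjoint union $\mathcal T=\{1,\dots,j-1\}\sqcup\R^d$. Give it the measure $\lambda$ that is counting measure on the first part and $(n-j)P$ on the second. For $\tau=i<j$ let $v_\tau=W_i$ and $\eta_\tau=\eta-\delta_{W_i}$. For $\tau\in\R^d$ let $v_\tau=\tau$ and $\eta_\tau=\eta-\delta_{W_n}$; this part is omitted if $j=n$. Define
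\[
e(w)=\E[\xi(w,\eta)|\cF],\qquad g(\tau,w)=\E[\Delta(v_\tau,w,\eta_\tau)|\cF],
\]
and define $e_\mu,g_\mu$ in the same way from $\xi_\mu,\Delta_\mu$. By exchangeability of the future points, the conditional mean change in the sum of all scores on adding $w$ to $\eta$ is
\[
G(w)=e(w)+\int g(\tau,w)\,d\lambda(\tau).
\]
Hence $D_j=G(W_j)-\int G\,dP$. We always have $|G|\le n^2$.

Call the past \emph{good} if $\P(\cE^c|\cF)\le n^{-50}$. It is bad with probability at most $n^{-50}$. A good past is sparse, so $\int a(v_\tau,w)\,d\lambda\le CKL$ by \eqref{rows}. On a good past, $\cE^c$ contributes at most $CLn^{-50}$ to each conditional expectation above. This is absorbed in the bounds below because $a\ge1/(n+1)$. In particular, \eqref{size} gives $|G|\le CKL^2$ on a good past. So for some $\beta=CKL^2$,
\begin{equation}\label{moments}
r_j\le\beta^2,\qquad\E|D_j|^3\le\beta r_j+n^{-20}.
\end{equation}
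Since $n^2\sigma_n^2=\sum_jr_j$, this proves the bound on $\sigma_n$.

Averaging over the future improves \eqref{size}. With $\alpha=CL^{3/2}\sqrt{n/m}$, we claim that on a good past
\begin{equation}\label{smooth}
|g(\tau,w)|\le\alpha\,a(v_\tau,w)/\sqrt K.
\end{equation}
If $k\le16C_1^2L$, then $K\le CL$ and this follows from \eqref{size}. Otherwise $K\le Ck$, and \eqref{size} settles the case $\kappa_{XYZ}\ge K$. In the remaining case $a\ge1/2$. Let $\rho'\le\rho$ be the radii at $v_\tau$ with and without $w$. At both radii all counts of $\eta_\tau$ are at least $k-1$. So on $\cE$, \eqref{typical} gives
\[
|\Delta|\le C\sqrt{L/k}+\sum_A\int\one\{\rho'<r\le\rho\}\,d\Lambda_A(r),\qquad\Lambda_A(r)=\log^+\!\big(np_A(v_\tau,r)\big).
\]
Each $\Lambda_A$ is $\cF$-measurable and increases by at most $L$ in total. If $\rho'<r\le\rho$, the open cube of radius $r$ about $v_\tau$ contains exactly $k-1$ points of $\eta_\tau$. On $\cE$ this is possible only if the cube has probability between $k/(4n)$ and $2k/n\le1/2$. Given $\cF$, its count is a constant plus a binomial variable with at least $m-2$ trials. A $\mathrm{Binomial}(N,x)$ law has atoms of size at most $C/\sqrt{Nx(1-x)}$. Therefore
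\[
\P(\cE,\ \rho'<r\le\rho\,|\,\cF)\le C\sqrt{n/(mk)},
\]
which is trivially true also for $m\le4$. Integrating over $r$ proves \eqref{smooth}.

Set $g_{K/2}=0$. After enlarging the constant in $\alpha$, \eqref{local} and \eqref{smooth} give, on a good past and for all $\mu\in\cM$,
\begin{equation}\label{levels}
|g_\mu-g_{\mu/2}|+|g-g_\mu|\le\frac{\alpha\,a(v_\tau,w)}{\sqrt\mu},\qquad|e-e_\mu|\le\frac\alpha{\sqrt\mu}.
\end{equation}

\textbf{Step 4: Approximating $G$ from few observations.}
Let $\omega$, independent of the sample, consist of the following independent objects: two points $w_1,w_2$ with law $P$, and Poisson processes $\Pi_{c,\mu}$ on $\mathcal T\times(0,\infty)$ with intensity $\lambda\times\text{Lebesgue}$, for $c\in\{1,2\}$ and $\mu\in\cM$.

Fix a budget $M\in\cM$. For $\mu\le M$ put $\pi_\mu(v,w)=Ma(v,w)/(K\mu)$. Call $(\tau,u)\in\Pi_{c,\mu}$ \emph{selected} if $u\le\pi_\mu(v_\tau,w_c)$. Define
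\[
\widehat G_c=e_M(w_c)+\sum_{\mu\le M}\ \sum_{\text{selected }(\tau,u)\in\Pi_{c,\mu}}\frac{(g_\mu-g_{\mu/2})(\tau,w_c)}{\pi_\mu(v_\tau,w_c)}.
\]
Condition on a good past and on $w_1,w_2$. The mean of $\widehat G_c$ is $e_M+\int g_M\,d\lambda$. By \eqref{levels} and \eqref{rows}, this is within $C\alpha KL/\sqrt M$ of $G(w_c)$. The double sum is compound Poisson. Its jumps are at most $\alpha K/\sqrt M$ in size, and its variance is at most
\[
\sum_{\mu\le M}\frac{\alpha^2K}M\int a(v_\tau,w_c)\,d\lambda\le\frac{C\alpha^2K^2L^2}M.
\]
By Bernstein's inequality, outside an event of total probability at most $3n^{-50}$,
\begin{equation}\label{accuracy}
|\widehat G_c-G(w_c)|\le\eps_M:=C\alpha KL^{3/2}/\sqrt M,\qquad c=1,2.
\end{equation}
By \eqref{smooth} and \eqref{rows}, this also holds for $M=K/2$ if we then set $\widehat G_c=0$.

We can compute $\widehat G_1$ and $\widehat G_2$ by a two-round inspection of the past, in the sense of Lemma \ref{tworound}. The first round uses the sets
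\[
V_i=\{v:\ u\le\pi_\mu(v,w_c)\text{ for some }c,\ \mu\le M\text{ and }(i,u)\in\Pi_{c,\mu}\},
\]
and so finds all selected centers. The second round uses the union $U$ of $U_M(w_1)$, $U_M(w_2)$, and the sets $U_\mu(v_\tau)$ for selected $(\tau,u)\in\Pi_{c,\mu}$. The set $U^i$ of the lemma is the same union without the center $\tau=i$.

Suppose the past without $W_i$ is sparse, which fails with probability at most $n^{-100}$. By \eqref{rows}, $\int\pi_\mu(v,w)\,dP(w)\le CML/(\mu n)$ for every $v$. So for every $x\in\R^d$, \eqref{pack} gives
\[
\P_\omega(x\in V_i\cup U^i)\le\frac{CM}n+\sum_{\mu\le M}\frac{CML}{\mu n}\Big(1+\lambda\{\tau\ne i:x\in U_\mu(v_\tau)\}\Big)\le\delta_M:=\frac{CL^2M}n.
\]
Let $\cA_M$ be the $\sigma$-field of this inspection, and let $\cA_{K/2}=\sigma(\omega)$. The inspected sets increase with $M$, so these $\sigma$-fields increase. The last one contains $\cF$, because $U_M(w_1)=\R^d$ when $M>n$. Since $R_j\le n^4$ and $\delta_M\ge1/n$, Lemma \ref{tworound} yields
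\begin{equation}\label{clue}
\sd\big(\E[R_j|\cA_M]\big)\le2\sqrt{\delta_M}\,\big(\sd R_j+n^{-20}\big).
\end{equation}

\textbf{Step 5: Concentration of the conditional variance.}
Let $H=(G(w_1)-G(w_2))/\sqrt2$, so that $R_j=\E[H^2|\cF]$ and $\E H^2=r_j$. The variable
\[
\widetilde H=\min\Big\{\big(|\widehat G_1-\widehat G_2|/\sqrt2-2\eps_M\big)_+,\ 2n^2\Big\}
\]
is $\cA_M$-measurable. When \eqref{accuracy} holds, $|H|-4\eps_M\le\widetilde H\le|H|$, and so $|H^2-\widetilde H^2|\le8\eps_M|H|$. In all cases $|H^2-\widetilde H^2|\le4n^4$. Hence $\Xi_M=\E[H^2|\cA_M]$ satisfies
\begin{equation}\label{projection}
\|H^2-\Xi_M\|_2\le8\eps_M\sqrt{r_j}+n^{-20}.
\end{equation}
The last $\Xi_M$ equals $H^2$, and $\Xi_{K/2}$ is independent of $R_j$. Therefore
\begin{align*}
\var R_j=\E[(R_j-r_j)H^2]&=\sum_{M\in\cM}\E\big[(R_j-r_j)(\Xi_M-\Xi_{M/2})\big]\\
&\le\sum_{M\in\cM}\sd\big(\E[R_j|\cA_M]\big)\,\|H^2-\Xi_{M/2}\|_2.
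\end{align*}
Insert \eqref{clue} and \eqref{projection}. For each of the $O(L)$ values of $M$ we have $\sqrt{\delta_M}\,\eps_{M/2}\le CKL^4/\sqrt m$. Since $x^2\le(x+y)z$ implies $x\le y+z$ for nonnegative numbers, we obtain
\begin{equation}\label{key}
\sd R_j\le CKL^5\sqrt{\frac{r_j}{n-j+1}}+n^{-18}.
\end{equation}

\textbf{Step 6: Lindeberg replacement.}
Let $\phi$ be 1-Lipschitz and let $\zeta$ be an independent standard normal variable. Put
\[
S_j=D_1+\dots+D_j,\qquad t_j^2=\beta^2+\sum_{i>j}r_i,\qquad\phi_j(x)=\E\phi(x+t_j\zeta).
\]
Then $|\phi_j''|\le C/t_j$, $|\phi_j'''|\le C/t_j^2$, and $\phi_{j-1}(x)=\E\phi_j(x+\sqrt{r_j}\,\zeta)$. Taylor expansion about $S_{j-1}$ gives
\[
|\E\phi_j(S_j)-\E\phi_{j-1}(S_{j-1})|\le\frac{C\sd R_j}{t_j}+\frac{C(\E|D_j|^3+r_j^{3/2})}{t_j^2}.
\]
Since $r_j\le\beta^2\le t_j^2$, we have $\sum_jr_j/t_j^2\le2\sum_j\log(t_{j-1}^2/t_j^2)\le2\log(n+1)$. By \eqref{key}, \eqref{moments} and the Cauchy--Schwarz inequality, the errors add up to at most
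\[
CKL^5\Big(\sum_j\frac1{n-j+1}\Big)^{1/2}\Big(\sum_j\frac{r_j}{t_j^2}\Big)^{1/2}+C\beta L+C\le CKL^6.
\]
Finally, $\E\phi_n(S_n)$ is within $\beta$ of $\E\phi(S_n)$, and $\phi_0(0)$ is within $\beta$ of $\E\phi(n\sigma_n\zeta)$. Dividing by $n$ proves \eqref{mainbound}. \qed

\section{Proof of Theorem \ref{sharp}}\label{sharpproof}

Let $X=Y$ be Bernoulli with mean $(k+1)/n$, let $Z$ be constant, and let $k/n$ be small. Write $F=n\hI_n$ and $\Lambda=k\log(n/k)$, and let $S$ be the number of ones in the sample. Every score equals $h(n-1)-h(N_{XYZ})$ and lies in $[0,1+\log(n/k)]$.

If $S\le n/2$, the zeros contribute $(n-S)\log\frac{n-1}{n-1-S}\le2S$ to $F$. If $S>n/2$, there are fewer than $S$ zeros. Hence $F\ge0$ and $\E F\le C\Lambda$.

If $S\le k$, each one has radius $1$ and score $0$, so $F\le2k$. If $k<S\le8k$, each one has radius $0$ and score at least $\log\frac{n-1}{S-1}$, so $F\ge\Lambda/2$. Both events have probability at least $1/6$. Indeed, the integer mean $k+1$ is a median of $S$, while $\P(S=k+1)\le2\P(S=k)$ and $\P(S>8k)\le1/4$. It follows that $\E|F-x|\ge c_1\Lambda$ for every real $x$, where $c_1>0$ is absolute.

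Let $N$ be normal with $\dW(F,N)\le c_1\Lambda/2$. Then $\E N\le C\Lambda$ and $\sd N\ge\E|N-\E N|\ge c_1\Lambda/2$. So $\E\max(-N,0)\ge c_2\Lambda$ for an absolute $c_2>0$. The same expectation vanishes for $F$, and hence $\dW(F,N)\ge c_2\Lambda$. Thus every normal law is at distance at least $\min(c_1/2,c_2)\Lambda$ from $F$. \qed

\section{Proof of Theorem \ref{consistent}}\label{consistentproof}

\textbf{Step 1: The score at a fixed center.}
This step holds for every $P$. It is the binomial description of the counts used in \cite{GKOV,MS}, with ties included. Fix $v$ in the support of $P$ and let $\eta$ consist of $n'=n-1$ independent points $W_i$. Using independent uniform variables $\vartheta_i$, put
\[
T_i=P\{w:\|w-v\|<\|W_i-v\|\}+\vartheta_i\,P\{w:\|w-v\|=\|W_i-v\|\}.
\]
The $T_i$ are uniform on $(0,1)$, and $\|W_i-v\|=q(T_i)$ almost surely, where $q(t)=\min\{r:p(v,r)\ge t\}$. Their $k$th smallest value $T$ is $\mathrm{Beta}(k,n-k)$, and $\rho=q(T)$. Given $T$, the $n'-k$ points with $T_i>T$ are i.i.d., so
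\begin{equation}\label{binomial}
N_A-k\sim\mathrm{Binomial}(n'-k,\beta_A),\qquad\beta_A=\frac{p_A(v,\rho)-T}{1-T}.
\end{equation}
Write
\[
\xi=\ell(v,\rho)+\sum_As_Ae_A,\qquad\ell(v,r)=\sum_As_A\log p_A(v,r),\qquad e_A=h(N_A)-\log(n'p_A(v,\rho)).
\]
Let $\bar N_A=\E[N_A|T]$. The inequality $\log^2(x/y)\le(x-y)^2/(xy)$ gives $\E[\log^2(N_A/\bar N_A)|T]\le1/k$. The ratio $\bar N_A/(n'p_A)$ is monotone in $\beta_A\in[0,1]$, so it lies between $k/(n'T)$ and $1$. Also $\E\log T=\psi(k)-\psi(n)$ and $\var\log T\le\psi'(k)$. Hence
\begin{equation}\label{errors}
\E[e_A^2|T]\le C/k+C\log^2(n'T/k),\qquad\E e_A^2\le C/k.
\end{equation}

\textbf{Step 2: Convergence.}
By symmetry assume $I(X;Y,Z)<\infty$. Apply Lemma \ref{maximal} to the two derivatives in \eqref{chain}. The marginal probability of the ball in $X$ cancels, and we get
\[
\lim_{r\downarrow0}\ell(v,r)=\log f(v)\quad P\text{-a.e.},\qquad\ell^*(v):=\sup_{r>0}|\ell(v,r)|\in L^1(P).
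\]
At an atom the limit is $\ell(v,0)$. Since $k/n\to0$, we have $\rho\to0$ in probability, and so $\E|\ell(W,\rho)-\log f(W)|\to0$. By passing to subsequences, it is enough to treat two cases.

\emph{Case 1: $k\to\infty$.} By \eqref{errors}, $\hI_n-n^{-1}\sum_i\log f(W_i)\to0$ in $L^1$. The law of large numbers finishes the proof.

\emph{Case 2: $k$ is fixed.} Theorem \ref{main} gives $\sigma_n\to0$. By \eqref{errors}, it suffices to show that for almost every $v$, each $e_A$ converges in law to a variable of mean zero. If $v$ is an atom, then $\P(\rho=0)\to1$ and $e_A\to0$ in probability. Let $v$ be a non-atom. We need two facts, valid for almost every such $v$.

First, $p(v,r)/p_A(v,r)$ has a limit $c_A\in[0,1]$ as $r\downarrow0$. For the product measure $P_X\times P_Y\times P_Z$ the corresponding ratio is monotone in $r$. By assumption 1 and Lemma \ref{besicovitch}, $p$ and $p_A$ differ from their product-measure counterparts by factors with finite positive limits.

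Second, $\P(p(v,\rho)=T)\to1$. Partition $\R^d$ into countably many strata by recording which coordinates are atoms of their one-dimensional marginals, together with the values of those coordinates. A sphere $\{w:\|w-v\|=r\}$ with $r>0$ meets the stratum of $v$ in a null set, since some non-atomic coordinate must take one of two given values. By Lemma \ref{besicovitch}, the part of $B(v,r)$ outside that stratum has probability $o(p(v,r))$. So the jumps of $p(v,\cdot)$ on $[0,r]$ add up to $o(p(v,r))$. Taking $r=q(t)$ shows that $p(v,q(t))\sim t$, and that $\{u\le t:p(v,q(u))\ne u\}$ has length $o(t)$. The fact follows because $n'T$ is tight and has a uniformly bounded density.

When $p(v,\rho)=T$, \eqref{binomial} gives $N_{XYZ}=k$, so $h=\psi$. If $c_A=0$, then $n'p_A(v,\rho)\to\infty$ and $e_A\to0$ in probability. If $c_A>0$, then $e_A$ converges in law to
\[
\psi(k+J)-\log(\Gamma/c_A),
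\]
where $\Gamma\sim\mathrm{Gamma}(k,1)$ and, given $\Gamma$, $J$ is Poisson with mean $(1/c_A-1)\Gamma$. Given $J$, the variable $\Gamma/c_A$ is $\mathrm{Gamma}(k+J,1)$. So the limit has mean zero.

\textbf{Step 3: The variance.}
Fix $k$ and a measurable function $\chi$ with $|\chi|\le1$ and $\E\chi(W)=0$. For $|\theta|\le1/2$ let $dP_\theta=(1+\theta\chi)\,dP$. All marginals change by factors in $[1/2,3/2]$, so $P_\theta$ satisfies both assumptions. By Step 2, $m_n(\theta)=\E_\theta\hI_n$ converges to
\[
I_\theta=\E\Big[(1+\theta\chi)\Big(\log f+\sum_As_A\log\big(1+\theta\,\E[\chi|A]\big)\Big)\Big].
\]
The derivative of $I_\theta$ at zero is $\E[\chi\log f]$. We show below that $m_n''$ is bounded uniformly in $\theta$ and large $n$. It follows that $m_n'(0)\to\E[\chi\log f]$. On the other hand, as in the Cram\'er--Rao inequality,
\[
m_n'(0)^2=\operatorname{Cov}\Big(\hI_n,\sum_i\chi(W_i)\Big)^2\le n\sigma_n^2\,\E\chi^2.
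\]
Taking for $\chi$ centered and rescaled truncations of $\log f$ proves \eqref{varlower}.

To bound $m_n''$, keep the $T_i$ defined through $P$ and write
\[
m_n(\theta)=\int(1+\theta\chi(v))\int_0^1\phi_\theta(t)\,\pi_\theta(t)\,dt\,dP(v).
\]
Here $\pi_\theta$ is the density of $T$ under $P_\theta$ and $\phi_\theta(t)=\E_\theta[\xi|T=t]$; both depend on $v$. Under $P_\theta$, each $T_i$ has density $1+\theta c(t)$ with $|c|\le1$. Its distribution function satisfies $t/2\le F_\theta(t)\le3t/2$ and $|\partial_\theta F_\theta(t)|\le t$. From $\pi_\theta=k\binom{n'}kF_\theta^{k-1}(1-F_\theta)^{n'-k}(1+\theta c)$ we get, for large $n$,
\begin{equation}\label{tilt}
|\partial_\theta^i\pi_\theta(t)|\le C_k\,n(1+nt)^{k+1}e^{-nt/4},\qquad i=0,1,2.
\end{equation}

Next let $u_i(\beta)=\E h_i(J)$ with $J\sim\mathrm{Binomial}(n'-k,\beta)$, where
\[
h_1(l)=\log(k+l),\qquad h_2(l)=\one\{l=0\},\qquad h_3(l)=\psi(k+l)-\log(k+l).
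\]
Separating the event $N_{XYZ}=k$ gives
\[
\phi_\theta(t)=\sum_As_A\big[u_1(\beta_A)+u_2(\beta_{XYZ})\,u_3(\beta_A')\big].
\]
Now $\beta_A$ and $\beta_A'$ are the $P_\theta$-probabilities of $W_i\in B_A(v,q(t))$ given $T_i>t$ and given $W_i\notin B(v,q(t))$, respectively. If the last event is null, the product term is absent. Each of these probabilities has the form $\beta^0(1+\theta c_1)/(1+\theta c_2)$ with $|c_1|,|c_2|\le1$. So its first two $\theta$-derivatives are at most a constant times its value.

For $j=1,2$, the forward differences satisfy $|\nabla^jh_i(l)|\le C\,l!/(l+j)!$. Hence
\[
|\beta^ju_i^{(j)}(\beta)|=\Big|\E\Big[\frac{J!}{(J-j)!}\,\nabla^jh_i(J-j);\ J\ge j\Big]\Big|\le C.
\]
As $u_2$ and $u_3$ are bounded, $|\partial_\theta\phi_\theta|+|\partial_\theta^2\phi_\theta|\le C$. With \eqref{errors}, this also gives $|\phi_\theta(t)|\le\ell^*(v)+C+C|\log(n't/k)|$. Combining these bounds with \eqref{tilt} yields $|m_n''|\le C_k(1+\E\ell^*(W))$. \qed

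\section{Proof of Theorem \ref{expansion}}\label{expansionproof}

Constants may now depend on $P$ and $k$, and $L=\log n$. On each coordinate put Lebesgue measure on the nondegenerate intervals and unit mass on the single points. With respect to products of these measures, $P$ and its marginals have densities that are bounded, and bounded away from zero where they are positive. So Theorem \ref{consistent} applies. It is therefore enough to expand the contribution to $\E\hI_n$ of the centers in one cell, since the constant terms must add up to $I$.

Let the cell have dimension $q$, and let $q_A$ of its nondegenerate coordinates belong to $A$. Note that $\sum_As_A(q_A-q)=0$. If $q=0$, then $\rho=0$ and $h=\log$ except with exponentially small probability. Expanding the logarithms of the binomial counts shows that the contribution is a constant plus $O(1/n)$.

Let $q\ge1$ and $\eps=n^{-1/q}$. For $r$ below a small constant $r_0$, the cube $B(v,r)$ meets no other cell, there are no ties, and $p(v,r)\asymp r^q$. Hence $\rho\le\eps L^2$ except with probability $O(e^{-cL^2})$. In that range the Beta density of $T=p(v,\rho)$ equals its Gamma approximation up to a factor $1+O(L^C/n)$. The binomial mean in \eqref{binomial} equals $n(p_A-p)$ up to the same kind of factor. By Lemma \ref{digamma}, the contribution of the cell is, up to $O(L^C/n)$,
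\begin{equation}\label{integral}
\int_0^{\eps L^2}\!\!\int_{\text{cell}}\ \sum_As_A\Psi\big(n(p_A-p)\big)\,\frac{(np)^{k-1}e^{-np}}{(k-1)!}\,n\,\partial_rp\ dP(v)\,dr,
\end{equation}
where $p=p(v,r)$ and $p_A=p_A(v,r)$.

Split each nondegenerate side $[a,b]$ of the cell into $[a,a+r]$, $[a+r,b-r]$ and $[b-r,b]$, and parametrize each piece affinely by $[0,1]$. This splits the cell into $3^q$ parts, each parametrized by $u\in[0,1]^q$. For fixed $u$, every nondegenerate side of $B(v,r)\cap\text{cell}$ has endpoints affine in $r$, and its length is a fixed multiple of $r$ between $r$ and $2r$. The derivative $\partial_rp$, taken at fixed $v$, is the integral of the density over the faces of the cube inside the cell. So on each part
\[
p_A=r^{q_A}\varrho_A(u,r),\qquad\partial_rp\ dP(v)=r^{q-1}\varrho_*(u,r)\,du,
\]
where $\varrho_A\ge c>0$, and $\varrho_A,\varrho_*$ have bounded $r$-derivatives up to order $j_0=\lfloor q/2\rfloor+1$.

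Substitute $r=\eps t$, and put $\widetilde\varrho_A=\varrho_A-r^{q-q_A}\varrho_{XYZ}$. Then $nr^{q-1}dr=t^{q-1}dt$, and
\[
np=t^q\varrho_{XYZ}(u,\eps t),\qquad x_A:=n(p_A-p)=\eps^{q_A-q}\,t^{q_A}\,\widetilde\varrho_A(u,\eps t).
\]
The weight multiplying the sum in \eqref{integral} is at most $Ct^{kq-1}e^{-ct^q}$.

If $q_A=q$, keep the term $\Psi(x_A)$; here $x_A\ge0$ and $\Psi$ has bounded derivatives. If $q_A<q$, then $\widetilde\varrho_A\ge c$ for small $r_0$, and we replace $\Psi(x_A)$ by $\log x_A+\Theta(1/x_A)$ using Lemma \ref{digamma}. The error is at most $C\eps^kt^{-kq_A}$. It integrates against the weight to $O(\eps^k)$, which is $O(\eps^{j_0})$ because $k>q/2$.

The terms in $\log\eps$ cancel, since $\sum_As_A(q_A-q)=0$. The remaining integrand is $j_0$ times differentiable in $\eps$, down to $\eps=0$. It and these derivatives are bounded by $C(1+|\log t|)e^{-ct^q}$ for $\eps t\le r_0$, because the weight absorbs the negative powers of $t$ in $\Theta(1/x_A)$. Apply Taylor's theorem in $\eps$, and extend the integrals of the coefficients from $t\le L^2$ to all $t$. This shows that \eqref{integral} is a polynomial in $\eps$ of degree at most $q/2$, plus $O(\eps^{j_0})$. Finally, $\eps^{j_0}\le n^{-1/2-1/(2d_0)}$. \qed

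\section{Proof of Corollary \ref{interval}}\label{intervalproof}

We have $\sum_lc_l=1$ and $\sum_lc_l2^{-l\gamma}=0$ for $\gamma\in\mathcal R$. By Theorem \ref{expansion}, $\E\widetilde I=I+O(n^{-1/2-1/(3d_0)})$. Let $\tau_n^2=\var\widetilde I=\sum_lc_l^2\sigma_{2^lm}^2$. Apply Theorem \ref{main} to each of the independent blocks. The $b$ batch estimates can then be coupled with $b$ independent $\cN(I,\tau_n^2)$ variables, with expected absolute differences $O(n^{-1/2-1/(3d_0)})$.

These differences are $o_P(1/(\sqrt n\log n))$. So with probability tending to one, our interval contains the Student interval of the normal variables, which covers $I$ with probability at least $1-\alpha$. The bound on the length follows from $\E S\le\tau_n$ and Theorem \ref{main}. If $f$ is not constant, \eqref{varlower} gives $\tau_n\ge c/\sqrt n$. The endpoints of the two intervals then differ by $o_P(\tau_n)$, and the coverage tends to $1-\alpha$. \qed

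\section{Proof of Proposition \ref{counter}}\label{counterproof}

Let $q_l=\lceil\exp(4^l)\rceil$, and choose $n_l$ with $4q_lk_{n_l}/n_l\le2^{-l-2}$. Divide $J_l=(2^{-l},2^{1-l}]$ into equal subintervals, and let $\varphi$ cycle through $1,\dots,q_l$ on them with period at most $1/(8n_l)$. The law $P$ has no atoms because $Z$ has none. Assumption 1 holds because $X$ and $Y$ are discrete. Also $f\equiv1$, because $X$ and $Y$ are functions of $Z$.

In the notation of Appendix \ref{consistentproof}, $\ell=\log(p_Z/p)\ge0$. Let $n=n_l$ and let the $Z$-coordinate of $v$ lie in the middle half of $J_l$. For $1/(8n)\le r\le2^{-l-2}$ we have $p_Z=2r$ and $r/q_l\le p\le3r/q_l$.

Markov's inequality, applied to $T$ and to the number of $T_i$ below $k/(4n)$, shows that $k/(4n)\le T\le4k/n$ with probability at least $1/2$. On this event $1/(8n)\le T/2\le\rho\le4q_lk/n$, and so $\ell(v,\rho)\ge\log(q_l/2)$. By \eqref{errors},
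\[
\E\hI_{n_l}\ge2^{-l-2}\log(q_l/2)-C,
\]
which tends to infinity. \qed

\section{Auxiliary Lemmas}

The first two lemmas are quoted from the literature.

\begin{lem}[Vapnik and Chervonenkis; see {\cite[Theorem 5.1]{BBL}}]\label{vc}
Let $P_n$ be the empirical measure of an i.i.d.\ sample from $P$. With probability at least $1-8(2n+1)^{2d}e^{-nt^2/4}$, every box $Q\subseteq\R^d$ satisfies
\[
|P_n(Q)-P(Q)|\le t\sqrt{\max\{P_n(Q),P(Q)\}},
\]
and hence $|\sqrt{P_n(Q)}-\sqrt{P(Q)}|\le t$.
\end{lem}

\begin{lem}[Besicovitch; see {\cite[\S\S2.8--2.9]{Fe}}]\label{besicovitch}
Let $\mu,\nu$ be finite Borel measures on $\R^d$. Then
\[
\nu\Big\{v:\sup_{r>0}\frac{\mu(B(v,r))}{\nu(B(v,r))}>t\Big\}\le\frac{C_d\,\mu(\R^d)}t.
\]
If $\mu\ll\nu$, the ratio tends to $(d\mu/d\nu)(v)$ as $r\downarrow0$, for $\nu$-almost every $v$.
\end{lem}

\begin{lem}\label{maximal}
If $\mu,\nu$ are probability measures with finite Kullback--Leibler divergence $D(\mu\|\nu)$, then $\sup_{r>0}|\log(\mu(B(v,r))/\nu(B(v,r)))|$ is $\mu$-integrable.
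\end{lem}
\begin{proof}
The supremum of the negative part has an exponential tail under $\mu$, by Lemma \ref{besicovitch} with the measures exchanged. For the positive part, let $M$ be the larger of $1$ and the supremum of the ratio. Lemma \ref{besicovitch} gives $\int\sqrt M\,d\nu<\infty$. By the variational formula for the divergence,
\[
\tfrac12\int\log M\,d\mu\le D(\mu\|\nu)+\log\int\sqrt M\,d\nu.\qedhere
\]
\end{proof}

For a set $V$, let $[w]_V$ equal $w$ if $w\in V$, and a blank symbol $*$ otherwise.

\begin{lem}\label{tworound}
Let $W_1,\dots,W_N$ be i.i.d.\ with law $P$, and let $\omega$ be independent of them. In a first round, observe $O_i=[W_i]_{V_i}$, where $V_i$ depends on $\omega$. In a second round, observe $[W_i]_{V_i\cup U}$, where $U$ depends on $(\omega,O_1,\dots,O_N)$. Let $\cA$ be generated by $\omega$ and all the observations. Let $U^i$ be the set $U$ computed with $O_i$ replaced by $*$.

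Suppose that for each $i$, the variables $W_{-i}=(W_l)_{l\ne i}$ satisfy $\sup_x\P_\omega(x\in V_i\cup U^i)\le\delta$ with probability at least $1-\eps$. Then every bounded $\Phi=\Phi(W_1,\dots,W_N)$ satisfies
\[
\var\E[\Phi|\cA]\le4\delta\var\Phi+8N\eps\|\Phi\|_\infty^2.
\]
\end{lem}
\begin{proof}
Write $\Phi-\E\Phi=\sum_i\chi_i$ with martingale increments $\chi_i=\chi_i(W_1,\dots,W_i)$. Let $S_i=V_i\cup U^i$ and
\[
\chi_i'=\E[\chi_i\,|\,\omega,W_{-i},O_i],\qquad\chi_i''=\E[\chi_i\,|\,\omega,W_{-i},[W_i]_{S_i}].
\]
If $W_i\notin V_i$, then $U=U^i$. So the second conditioning determines all the observations, and $\E[\Phi|\cA]-\E\Phi=\E[\sum_i\chi_i''|\cA]$.

The $\chi_i'$ are orthogonal, being martingale increments given $\omega$. The differences $\chi_i''-\chi_i'$ are orthogonal too. Indeed, the $i$th has mean zero given $(\omega,W_{-i},O_i)$, while for $l<i$ the $l$th depends on $W_i$ only through $O_i$. Hence
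\[
\var\E[\Phi|\cA]\le2\sum_i\big(\|\chi_i'\|_2^2+\|\chi_i''-\chi_i'\|_2^2\big)=2\sum_i\|\chi_i''\|_2^2.
\]
Fix $\omega$ and $W_{-i}$, and integrate over $W_i$. Since $\int\chi_i\,dP=0$,
\[
\int(\chi_i'')^2dP=\int_{S_i}\chi_i^2\,dP+\frac{(\int_{S_i}\chi_i\,dP)^2}{1-P(S_i)}\le\int_{S_i}\chi_i^2\,dP+P(S_i)\int\chi_i^2\,dP.
\]
Here $0/0=0$, and we applied the Cauchy--Schwarz inequality to the covariance of $\chi_i$ and $\one_{S_i}$. If $W_{-i}$ satisfies the hypothesis, the average of the right side over $\omega$ is at most $2\delta\int\chi_i^2\,dP$. Otherwise we use $|\chi_i''|\le2\|\Phi\|_\infty$. Summing over $i$ completes the proof.
\end{proof}

\begin{lem}\label{digamma}
Let $\Psi(x)=\E\psi(k+\mathrm{Poisson}(x))$. All derivatives of $\Psi$ are bounded on $[0,\infty)$, $0\le x\Psi'(x)\le1$, and
\[
|\E\psi(k+\mathrm{Binomial}(N,\beta))-\Psi(N\beta)|\le1/N.
\]
There is a polynomial $\Theta$ of degree at most $k-1$ such that $|\Psi(x)-\log x-\Theta(1/x)|\le(k-1)!\,x^{-k}$ for all $x>0$.
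\end{lem}
\begin{proof}
Use the formula $\psi(l)=\psi(1)+\int_0^1(1-(1-y)^{l-1})\,dy/y$. The binomial and Poisson expectations differ by at most
\[
\int_0^1\big(e^{-N\beta y}-(1-\beta y)^N\big)\frac{dy}y.
\]
This is at most $1/N$, because $0\le e^{-x}-(1-x/N)^N\le x^2e^{-x}/N$ for $0\le x\le N$.

The same formula gives $\Psi'(x)=\int_0^1(1-y)^{k-1}e^{-xy}\,dy$, which proves the claims about derivatives. The corresponding integral over $(0,\infty)$ is $1/x$ plus a linear combination of $x^{-2},\dots,x^{-k}$. The integral over $(1,\infty)$ has absolute value $(k-1)!\,e^{-x}x^{-k}$. Integrating in $x$ proves the last claim.
\end{proof}

\end{document}
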